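# SOLVER ACCURACY AND OPTIMAL GRIDS IN ADAPTIVE MULTILEVEL INEXACT SQP-METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the grids generated by the adaptive multilevel trust-region SQP-method of Ziems and Ulbrich. The method keeps its iterate fixed and refines until the error estimators are below $\tilde c$ times the discrete optimality residual. It solves the linearized state equation with a relative tolerance $\nu$. Its convergence theory imposes no relation between these two parameters. We show that optimal convergence rates require one. We treat a semilinear elliptic control problem in dimension $d\in\{2,3\}$ and a version of the method with Dörfler marking, $\tilde c\le1$, small $\nu$, and sufficiently accurate adjoints and Hessians, started on a sufficiently fine grid near a nondegenerate local minimizer. If the solution can be approximated with rate $\gamma\ge1/(2d-2)$ in the number of elements, then the method attains this rate provided that $\nu\le c_*\tilde c^{\,2(d-1)\gamma}$. The exponent is sharp. Above a constant multiple of this threshold, admissible solver errors can prevent the rate $\gamma$. This holds for every desired state if $\gamma\le1/(2d-2)$, and for the desired state zero for all $\gamma$.

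**Key words.** Optimal control, adaptive finite elements, trust-region SQP-methods, inexact linear solvers, optimal convergence rates.

## 1. Introduction

In this paper we determine how the accuracy of the linear solver has to be matched with the refinement criterion in the adaptive multilevel SQP-method of Ziems and Ulbrich [20] if the method is to produce grids of optimal size.

We consider the model problem of [20, section 7.1],

$$\min_{y\in H_0^1(\Omega),\,u\in L^2(\Omega)}\ \tfrac12\|y-y_d\|_{L^2}^2+\tfrac\alpha2\|u\|_{L^2}^2\quad\text{subject to}\quad-\Delta y+y^3=u.\tag{1.1}$$

Here $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, is a bounded polyhedral Lipschitz domain, $y_d\in L^2(\Omega)$ and $\alpha>0$.

Before each step the method refines the grid, with state and control frozen, until the error estimators are at most $\tilde c$ times the discrete optimality residual [20, (3.34)]. The linearized state equation may be treated by any solver that reaches a relative residual $\nu$ [20, section 5.2]. Both $\tilde c>0$ and $\nu\in(0,1)$ are arbitrary there. A smaller $\tilde c$ leads to earlier refinement, and one might expect that this changes the size of the grids only by a constant factor. We ask whether this is true.

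The answer depends on $\nu$. Put

$$\beta:=2(d-1).$$

We analyze Algorithm 3.1 below, a version of the method with residual based estimators and Dörfler marking. The analysis is local, near a minimizer that satisfies the second order sufficient condition. It assumes $\tilde c\le1$, a sufficiently fine starting grid, small $\nu$, accurate Hessians, and an adjoint tolerance that is a small multiple of $\tilde c$. In this setting we prove the following, with constants $c_*,K_*$ independent of $\tilde c$ and $\nu$.

1. Let the optimal state and adjoint be approximable with error $O(N^{-\gamma})$ on grids with $N$ elements, where $\gamma\ge1/\beta$. If
$$\nu\le c_*\,\tilde c^{\,\beta\gamma},\tag{1.2}$$
then the iterates converge with this rate (Theorem 5.6). The same holds if the elements of all intermediate grids are counted (Corollary 5.7).
2. If $\nu\ge K_*\tilde c^{\,\beta\gamma}$, then admissible errors in the quasi-normal step alone can prevent the rate $\gamma$. This holds for every $y_d$ if $\gamma\le1/\beta$, and for $y_d=0$ for all $\gamma>0$ (Theorem 6.2).

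The best generic rate for elements of degree $p$ is $\gamma=p/d$. For this rate (1.2) reads $\nu\lesssim\tilde c$ for linear elements in the plane, $\nu\lesssim\tilde c^{\,2}$ for quadratic elements in the plane, and $\nu\lesssim\tilde c^{\,4/3}$ for linear elements in space. For fixed $\nu$, tightening the refinement criterion can make the rate arbitrarily small.

The exponent has a simple origin. The solver error is a finite element function, so it has kinks across the faces of the grid, and the estimator weights these kinks with $h^{1/2}$. To reduce their contribution by the factor $\tilde c$, all old faces must be resolved with elements of relative size $\tilde c^{\,2}$. This multiplies the number of elements by $\tilde c^{\,-\beta}$, while one step may gain only the factor $\nu$. The Galerkin solution has kinks as well, and they can be as large as the whole error. We show that these cost only a constant factor.

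Optimal rates for adaptive finite element methods go back to [2, 17, 5], and [15] treats linear-quadratic control problems with exact discrete solutions. Inexact solvers are included in [17, 4, 11, 3]. The optimality theorems there require that the grid is refined only when the algebraic error is a small multiple of the estimator. This corresponds to large $\tilde c$. For small $\tilde c$ the marking may be driven entirely by the algebraic error, and their perturbation argument is not available. Enlarging the space for a frozen iterate is familiar from adaptive wavelet methods, where the growth is controlled by coarsening [6] or by a small bulk parameter and accurate solves [12].

The smallness of the bulk parameter cannot be avoided in the axiomatic theory [7]. It was recently removed for the standard adaptive method for the Poisson problem by Diening and Storn [9]. Our Lemma 4.2 plays the role of their comparison lemma, and we claim no novelty for admitting every bulk parameter. On the optimization side, [16, 20, 13, 1] prove global convergence of inexact trust-region methods. We are not aware of a rate theorem for the method of [20], or of an earlier sharp relation of the form (1.2).

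Section 2 collects the optimality conditions and the properties of the discretization, and section 3 states the algorithm. In section 4 we estimate the cost of refinement for a frozen function. Section 5 contains the convergence analysis, and section 6 proves sharpness.

We write $V=H^1_0(\Omega)$ with $(v,w)=\int_\Omega\nabla v\cdot\nabla w$ and norm $\|\cdot\|$. The index $0$ refers to $L^2(\Omega)$. The constants in $\lesssim$, $\simeq$ and $O(\cdot)$ may depend on the problem, the minimizer, the base grid, the polynomial degree and the fixed parameters in step S.0. They never depend on $\tilde c$, the solver tolerances, the starting data or the current grid.

## 2. Optimality conditions and discretization

**2.1. Optimality conditions.** Let $G=(-\Delta)^{-1}:L^2(\Omega)\to V$, and identify $V^*$ with $V$. For $x=(y,u)$ and $\lambda\in V$ put $\varphi(x)=u-y^3$ and $\psi(x,\lambda)=y_d-y-3y^2\lambda$. Let $f$ be the objective. The constraint and the derivatives of the Lagrangian $l=f+(\lambda,C)$ are

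$$C(x)=y-G\varphi(x),\qquad l_y(x,\lambda)=\lambda-G\psi(x,\lambda),\qquad l_u(x,\lambda)=\alpha u-\lambda .$$

The operator $C_y(x)v=v+G(3y^2v)$ is self-adjoint with $C_y(x)\ge I$.

Let $(\bar x,\bar\lambda)$ be a zero of $(C,l_y,l_u)$, with corresponding loads $\bar\varphi,\bar\psi$. Then $\bar y=G\bar\varphi$ and $\bar\lambda=G\bar\psi$ are bounded functions, since $d\le3$. Define

$$\bar A=C_y(\bar x),\qquad\bar S=\bar A^{-1}G,\qquad\bar b=1+6\bar y\bar\lambda,\qquad\bar R=\alpha I+\bar S\,\bar b\,\bar S .$$

We assume that the reduced Hessian $\bar R$ is coercive on $L^2(\Omega)$. Note that $\bar A^{-1}v=v-\bar S(3\bar y^2v)$, so $\bar A^{-1}$ is also bounded in the $L^2$-norm.

Write $e_y=y-\bar y$, $e_u=u-\bar u$, $e_\lambda=\lambda-\bar\lambda$ and $E=\|e_y\|+\|e_u\|_0$. For $E\le1$ and every $\lambda\in V$, the embedding $V\subset L^6(\Omega)$ gives

$$\|\varphi(x)-\bar\varphi\|_0\lesssim E,\qquad\|\psi(x,\lambda)-\bar\psi\|_0\lesssim E+\|e_\lambda\|,\tag{2.1}$$

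$$C(x)=\bar Ae_y-Ge_u+O(E^2),\qquad l_y(x,\lambda)=\bar Ae_\lambda+G(\bar be_y)+O\big(E(E+\|e_\lambda\|)\big).\tag{2.2}$$

Moreover $l_u=\alpha e_u-e_\lambda$. The linear part of this system is invertible, because eliminating $e_y$ and $e_\lambda$ leaves $\bar Re_u$. Hence, for small $E$ and every $\lambda$,

$$E+\|e_\lambda\|\lesssim\|C(x)\|+\|l_y(x,\lambda)\|+\|l_u(x,\lambda)\|_0 .\tag{2.3}$$

**2.2. Grids and discrete spaces.** Fix a conforming simplicial base grid $\mathcal T_\circ$ that satisfies the labelling condition of [18]. A *grid* is a conforming refinement of $\mathcal T_\circ$ by newest vertex bisection. All grids are uniformly shape regular. We write $\mathcal T'\ge\mathcal T$ if $\mathcal T'$ refines $\mathcal T$, and put $|\mathcal T|=\#\mathcal T-\#\mathcal T_\circ$. This is the number of simplices that were bisected to obtain $\mathcal T$.

For $\mathcal M\subset\mathcal T$ let $\operatorname{refine}(\mathcal T,\mathcal M)$ be the coarsest refinement in which all elements of $\mathcal M$ are bisected. If $\mathcal T$ arises from $\mathcal T_\circ$ by such steps with marked sets $\mathcal M_i$, then by [2, 18]

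$$|\mathcal T|\lesssim\sum\nolimits_i\#\mathcal M_i .\tag{2.4}$$

In particular, let $\mathcal B$ be a finite set of simplices that contains the ancestors of its members. Repeatedly marking the members of $\mathcal B$ yields the coarsest grid $\mathcal S$ in which all of them are bisected, and $|\mathcal S|\lesssim\#\mathcal B$.

Taking the union or the intersection of the bisected simplices of two grids gives grids $\mathcal T\oplus\mathcal S$ and $\mathcal T\wedge\mathcal S$, cf. [5, 8]. We have $|\mathcal T\oplus\mathcal S|\le|\mathcal T|+|\mathcal S|$, and every element of $\mathcal T\wedge\mathcal S$ belongs to $\mathcal T$ or to $\mathcal S$. We put $\mathcal S^0=\mathcal S$ and $\mathcal S^{m+1}=\operatorname{refine}(\mathcal S^m,\mathcal S^m)$, so that $\#\mathcal S^{m+1}\lesssim\#\mathcal S^m$.

Let $V_{\mathcal T}\subset V$ be the Lagrange space of fixed degree $p\ge1$, and let $P_{\mathcal T}$ be the orthogonal projection of $V$ onto it. As in [20, Example 3.5], this space is used for state, adjoint and control. By [19, Corollary 3.1],

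$$\|v-P_{\mathcal T}v\|^2\lesssim\sum_{T\in\mathcal T}\ \min_{\pi\in\mathcal P_p}\|\nabla(v-\pi)\|^2_{L^2(T)}\qquad\forall v\in V.\tag{2.5}$$

Let $h_T=\operatorname{vol}(T)^{1/d}$, $h_{\mathcal T}=\max_Th_T$ and $\omega(\mathcal T)=\|(I-P_{\mathcal T})G\|_{L^2\to V}$. The number $\omega(\mathcal T)$ does not increase under refinement, and it tends to zero with $h_{\mathcal T}$ because $G$ is compact. By duality,

$$\|v\|_0\lesssim\|P_{\mathcal T}v\|+\omega(\mathcal T)\|v\|\qquad\forall v\in V.\tag{2.6}$$

**2.3. Error estimator.** For $v\in V_{\mathcal T}$, $g\in L^2(\Omega)$ and $\mathcal M\subset\mathcal T$ put

$$\eta_{\mathcal T}(v,g;\mathcal M)^2=\sum_{T\in\mathcal M}\Big(h_T^2\|g+\Delta v\|^2_{L^2(T)}+h_T\|[\partial_nv]\|^2_{L^2(\partial T\cap\Omega)}\Big).$$

We omit $\mathcal M$ if $\mathcal M=\mathcal T$. The estimator of the exact Galerkin solution is $\mu_{\mathcal T}(g;\mathcal M)=\eta_{\mathcal T}(P_{\mathcal T}Gg,g;\mathcal M)$. We use the following standard facts, see [5, 4] and, for inexact $v$, [20, section 6.2].

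**E.1.** $\eta_{\mathcal T}(\cdot,\cdot;\mathcal M)$ is a seminorm in the pair $(v,g)$, and $\eta_{\mathcal T}(v,g)\lesssim\|v\|+\|g\|_0$.

**E.2.** $\|v-Gg\|\lesssim\eta_{\mathcal T}(v,g)+\|P_{\mathcal T}(v-Gg)\|$, and $\mu_{\mathcal T}(g)\lesssim\|(I-P_{\mathcal T})Gg\|+h_{\mathcal T}\|g\|_0$.

**E.3.** Keep $(v,g)$ fixed and refine the grid. Unrefined elements keep their contribution to $\eta^2$. If all descendants of $T$ are at least $m$ generations below $T$, their total contribution is at most $2^{-m/d}$ times that of $T$.

**E.4.** $\mu_{\mathcal T'}(g)\lesssim\mu_{\mathcal T}(g)$ for $\mathcal T'\ge\mathcal T$. Suppose that in each step of a nested sequence of grids the refined elements carry a fixed fraction of $\mu^2$. Then $\mu_{i+j}\le Kq^j\mu_i$, where $K$ and $q<1$ depend on that fraction.

We say that $g\in\mathbb A_\gamma$ if there is $K$ such that for every $\tau>0$ some grid $\mathcal S$ satisfies $\mu_{\mathcal S}(g)\le\tau$ and $|\mathcal S|\le K\tau^{-1/\gamma}$. This is the usual approximation class for the error plus the data oscillation. For $d=2$ every $g\in L^2(\Omega)$ lies in $\mathbb A_{1/2}$, by the corner expansion of $Gg$, [14] and E.2.

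## 3. The multilevel trust-region SQP algorithm

**3.1. Statement of the algorithm.** In iteration $k$, on the current grid $\mathcal T$, we abbreviate

$$P=P_{\mathcal T},\quad C^h=PC(x_k),\quad A=PC_y(x_k)|_{V_{\mathcal T}},\quad S=A^{-1}PG,\quad b_k=1+6y_k\lambda_k .$$

**ALGORITHM 3.1.**

**S.0.** Fix $\theta,\kappa\in(0,1)$, $\kappa_c\in(0,1]$, $\eta_0,\eta_1>0$ with $\eta_0+\eta_1<1$, $0<\alpha_0\le\alpha_1<1$ and $0<\Delta_{\min}\le\Delta_{\max}$. Choose the refinement constant $\tilde c\in(0,1]$ and tolerances $\nu\in(0,\frac12]$, $\kappa_\lambda,\kappa_H\ge0$. The starting data are $\rho_{-1}\ge1$, a grid $\mathcal T_{-1}$ and $y_0,u_0,\lambda_0\in V_{\mathcal T_{-1}}$.

For $k=0,1,2,\dots$ set $\mathcal T=\mathcal T_{k-1}$ and $\rho=\rho_{k-1}$, choose $\Delta\in[\Delta_{\min},\Delta_{\max}]$, and proceed as follows.

**S.1.** Find $z\in V_{\mathcal T}$ with $\|C^h+Az\|\le\nu\|C^h\|$. Put $s^n=\min\{1,\Delta/\|z\|\}\,z$ and $r^n=C^h+As^n$.

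**S.2.** Find $\lambda\in V_{\mathcal T}$ such that, with $\hat g=\alpha u_k-\lambda$,
$$\|P(l_y(x_k,\lambda)+G(b_ks^n))\|\le\kappa_\lambda\min\{\|\hat g\|_0,\Delta\}.$$
Put $\sigma=\|C^h\|+\|\hat g\|_0$.

**S.3.** Let $\eta$ be the larger of $\eta_C=\eta_{\mathcal T}(y_k,\varphi(x_k))$ and $\eta_l=\eta_{\mathcal T}(\lambda,\psi(x_k,\lambda))$. If $\eta>\tilde c\,\sigma$, choose a set $\mathcal M\subset\mathcal T$ of minimal cardinality that carries at least the fraction $\theta$ of the square of this estimator [10], replace $\mathcal T$ by $\operatorname{refine}(\mathcal T,\mathcal M)$, and go to S.1.

**S.4.** If $\sigma=0$, stop.

**S.5.** Let $\hat H$ be a symmetric form on $V_{\mathcal T}$ that differs from $\alpha(v,w)_0+(b_kSv,Sw)_0$ by at most $\kappa_H\|v\|_0\|w\|_0$. Find $s_u\in V_{\mathcal T}$ with $\|s_u\|_0\le\Delta$ for which
$$\mathrm{pred}_t=-(\hat g,s_u)_0-\tfrac12\hat H(s_u,s_u)$$
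is at least $\kappa_c$ times its value at the Cauchy point.

**S.6.** Put $\mathrm{pred}=\mathrm{pred}_t+\mathrm{pred}_0+\rho\,\mathrm{pred}_n$, where
$$\mathrm{pred}_n=\|C^h\|^2-\|r^n\|^2,\qquad\mathrm{pred}_0=-(\lambda-\lambda_k,C^h)-(l_y(x_k,\lambda),s^n)-\tfrac12(b_ks^n,s^n)_0 .$$
If $\mathrm{pred}\ge\kappa\,\mathrm{pred}_t+\frac\rho2\mathrm{pred}_n$ fails, raise $\rho$ to the smallest value $\ge2\rho$ for which it holds.

**S.7.** Find $s_y^t\in V_{\mathcal T}$ whose residual $r^t=As^t_y-PGs_u$ satisfies
$$\|r^t\|\le\nu\min\{\sigma,\Delta\},\qquad\|\lambda-\lambda_k\|\|r^t\|+\rho\|r^t\|\big(\|r^t\|+2\|r^n\|\big)\le\eta_0\,\mathrm{pred}.$$

**S.8.** Put $s=(s^n+s_y^t,s_u)$ and
$$\mathrm{ared}=l(x_k,\lambda_k)-l(x_k+s,\lambda)+\rho\big(\|C^h\|^2-\|PC(x_k+s)\|^2\big).$$
If $\mathrm{ared}<\eta_1\mathrm{pred}$, replace $\Delta$ by a value in $[\alpha_0\Delta,\alpha_1\Delta]$ and go to S.1. Otherwise set $x_{k+1}=x_k+s$, $\lambda_{k+1}=\lambda$, $\rho_k=\rho$ and $\mathcal T_k=\mathcal T$.

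Each execution that begins at S.1 is called a *pass*. It is a *state pass* or an *adjoint pass* if S.3 refines for $\eta_C$ or for $\eta_l$, and a *trial pass* otherwise. We write $E_k$ for the error of $x_k$, and $\sigma_k$, $C_k^h$ for the values in the accepted pass. We disregard the trivial case that some $x_k$ equals $\bar x$.

REMARK 3.2. This is [20, Algorithm 3.9] for problem (1.1), with exact Hessian of the Lagrangian, stopping tolerance zero and the quasi-normal step of [20, section 5.2]. The predicted reduction is a rearrangement of [20, (3.17)]. There are three differences. The two refinement tests are made together. The first condition in S.7 replaces [20, (3.19)], which may be imposed in addition without affecting the results. Finally, step S.10 is omitted, as proposed in [20, Remark 3.10].

**3.2. Assumptions.** The number $\varepsilon_0>0$ below is fixed by the proofs. It has the same dependencies as the constants in $\lesssim$.

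**A.1.** $(\bar x,\bar\lambda)$ satisfies the optimality conditions, and $\bar R$ is coercive.

**A.2.** $\nu\le\varepsilon_0$, $\kappa_H\le\varepsilon_0$ and $\kappa_\lambda\le\varepsilon_0\tilde c$.

**A.3.** $\omega(\mathcal T_{-1})\le\varepsilon_0$ and $E_0+\|\lambda_0-\bar\lambda\|\le\varepsilon_0$.

Since $\rho_{-1}$ is arbitrary, the results apply to any run from the first iteration at which A.3 holds. We do not assume that the penalty parameters stay bounded.

## 4. Refinement for a frozen function

Marked sets are estimated by comparison with an auxiliary grid.

LEMMA 4.1. *Let $v\in V_{\mathcal T}$ and $\eta_{\mathcal T\oplus\mathcal S}(v,g)^2\le(1-\theta)\eta_{\mathcal T}(v,g)^2$. Then a set of minimal cardinality that carries the fraction $\theta$ of $\eta_{\mathcal T}(v,g)^2$ has at most $|\mathcal S|$ elements.*

*Proof.* By E.3, the elements of $\mathcal T$ that survive in $\mathcal T\oplus\mathcal S$ carry at most the fraction $1-\theta$. The others are bisected in $\mathcal S$. ∎

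We first treat frozen Galerkin solutions.

LEMMA 4.2. *There is $q<1$ such that for all grids $\mathcal T,\mathcal S$, all $g\in L^2(\Omega)$ and all $m\ge0$*

$$\eta_{\mathcal T\oplus\mathcal S^{2m}}(P_{\mathcal T}Gg,g)\lesssim\mu_{\mathcal S}(g)+q^m\|(I-P_{\mathcal T})Gg\| .$$

*Proof.* Put $v=P_{\mathcal S}Gg$, $\mathcal U_m=\mathcal T\wedge\mathcal S^m$ and $v_m=P_{\mathcal U_m}v$. The set $\mathcal R_m=\mathcal U_m\setminus\mathcal T$ consists of the elements of $\mathcal S^m$ that are bisected in $\mathcal T$. Define

$$a_m=\|P_{\mathcal T}v-v_m\|,\qquad\xi_m=\eta_{\mathcal S^m}(v-v_m,0;\mathcal R_m).$$

Let $w=P_{\mathcal T}v-v_m$. Choose a Scott–Zhang interpolant $Iw\in V_{\mathcal U_m}$ with $Iw=w$ on the elements of $\mathcal U_m\cap\mathcal T$, as in [5, Lemma 3.6]. Then $a_m^2=(v-v_m,w-Iw)$. Integration by parts on the elements of $\mathcal R_m$ and the interpolation estimates give $a_m\lesssim\xi_m$.

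Every element of $\mathcal R_{m+1}$ is a proper descendant of an element of $\mathcal R_m$. Hence E.1, E.3 and orthogonality yield

$$\xi_{m+1}\le2^{-1/(2d)}\xi_m+K\|v_{m+1}-v_m\|,\qquad\|v_{m+1}-v_m\|^2=a_m^2-a_{m+1}^2 .$$

By Young's inequality, $\xi_{m+1}^2+K'a_{m+1}^2\le q'\xi_m^2+K'a_m^2$ with $q'<1$. Since $a_m\lesssim\xi_m$, the quantity $\xi_m^2+K'a_m^2$ contracts. Thus $a_m\lesssim q^m\xi_0\lesssim q^m\|v-v_0\|$, where we may take $2^{-1/(2d)}\le q<1$.

Each element of $\mathcal U_0$ belongs to $\mathcal T$, or it belongs to $\mathcal S$ and $v$ is a polynomial on it. Therefore (2.5) and E.2 give

$$\|v-v_0\|\lesssim\|v-P_{\mathcal T}v\|\lesssim\|(I-P_{\mathcal T})Gg\|+\mu_{\mathcal S}(g).$$

Finally we split

$$(P_{\mathcal T}Gg,g)=(v,g)+(v_m-v,0)+(P_{\mathcal T}v-v_m,0)+(P_{\mathcal T}(Gg-v),0)$$

and estimate each pair on $\mathcal T\oplus\mathcal S^{2m}$. The first and the last contribute $O(\mu_{\mathcal S}(g))$, and the third $O(a_m)$. Since $v_m-v\in V_{\mathcal S^m}$, the second contributes $O(2^{-m/(2d)}\|v-v_0\|)$ by E.3. ∎

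COROLLARY 4.3.

(a) *For every $\zeta>0$ there is a grid $\mathcal S$ such that, for all $\mathcal T$ and $g$,*
$$\eta_{\mathcal T\oplus\mathcal S}(P_{\mathcal T}Gg,g)+\eta_{\mathcal T\oplus\mathcal S}(0,g)\le\zeta\|g\|_0 .$$

(b) *Let $g\in\mathbb A_\gamma$ and $L\ge1$. There is $K_L$ with the following property. If $\tau>0$ and $\|(I-P_{\mathcal T})Gg\|\le L\tau$, then some grid $\mathcal S$ satisfies $\eta_{\mathcal T\oplus\mathcal S}(P_{\mathcal T}Gg,g)\le\tau$ and $|\mathcal S|\le K_L(1+\tau^{-1/\gamma})$.*

*Proof.* For (a), apply Lemma 4.2 with a uniformly fine grid and large $m$, and use E.2. For (b), apply it with a grid from the definition of $\mathbb A_\gamma$ for a small multiple of $\tau$, and with $m$ depending only on $L$. ∎

For an arbitrary discrete function, the cost is proportional to the size of the grid on which the function lives.

LEMMA 4.4. *For $v\in V_{\mathcal T}$ and $\tau>0$ there is a grid $\mathcal S$ with*

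$$\eta_{\mathcal T\oplus\mathcal S}(v,0)\le\tau,\qquad|\mathcal S|\lesssim\#\mathcal T\,(\|v\|/\tau)^\beta .$$

*Proof.* If $\eta_{\mathcal T}(v,0)\le\tau$, take $\mathcal S=\mathcal T_\circ$. Otherwise let $m\ge1$ be minimal with $2^{-m}\eta_{\mathcal T}(v,0)\le\tau$, so that $2^m\lesssim\|v\|/\tau$.

For each $T\in\mathcal T$ put into $\mathcal B$ the element $T$, its ancestors, its descendants of relative generation less than $dm$, and those descendants of relative generation less than $2dm$ that have a face in $\partial T$. By shape regularity, $O(2^{j(d-1)/d})$ descendants of relative generation $j$ have such a face. As $d\le\beta$, we get $\#\mathcal B\lesssim2^{\beta m}\#\mathcal T$.

The set $\mathcal B$ contains the ancestors of its members. Let $\mathcal S$ be the associated grid. The jumps of $\partial_nv$ are supported on the faces of $\mathcal T$. Hence both terms of $\eta^2$ are reduced at least by the factor $4^{-m}$. ∎

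## 5. Convergence analysis

Let A.1–A.3 hold throughout this section. Put

$$\delta=K_0\big(E_0+\|\lambda_0-\bar\lambda\|\big),\qquad\varepsilon=\delta+\omega(\mathcal T_{-1})+\kappa_\lambda+\kappa_H,$$

where $K_0\ge1$ is chosen in Theorem 5.5. In sections 5.1–5.3 we consider an iteration with

$$E_k+\|\lambda_k-\bar\lambda\|\le\delta .\tag{5.1}$$

The constants there do not depend on $K_0$, and $\varepsilon+\nu$ is made as small as needed by the choice of $\varepsilon_0$.

**5.1. Auxiliary estimates.**

LEMMA 5.1. *In every pass $E_k+\|e_\lambda\|\lesssim\eta+\sigma$, and*

$$|\hat H(v,w)-(\bar Rv,w)_0|\lesssim\varepsilon\|v\|_0\|w\|_0\qquad\forall v,w\in V_{\mathcal T}\tag{5.2}$$

*for every $\hat H$ admissible in S.5. In a trial pass $\sigma\simeq E_k$, and*

$$\|\hat g-\bar Re_u\|_0\lesssim\|r^n\|+\varepsilon\sigma .\tag{5.3}$$

*Proof.* Since $A\ge I$, we have $\|s^n\|\le\|z\|\le2\|C^h\|$. So S.2 gives $\|Pl_y\|\lesssim\sigma$, and E.2 gives $\|C(x_k)\|+\|l_y\|\lesssim\eta+\sigma$. The first claim follows from (2.3). Céa's lemma yields $\|(S-\bar S)v\|\lesssim\varepsilon\|v\|_0$, and $\|(b_k-\bar b)v\|_0\lesssim\delta\|v\|$. This implies (5.2).

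In a trial pass $\eta\le\sigma$. Consider $w_1=C(x_k)+C_y(x_k)s^n$ and $w_2=l_y+G(b_ks^n)$. Both have norm $O(\sigma)$, so by (2.6)

$$\|w_1\|_0\lesssim\|r^n\|+\varepsilon\sigma,\qquad\|w_2\|_0\lesssim\varepsilon\sigma .$$

By (2.2),

$$e_y+s^n=\bar Se_u+\bar A^{-1}w_1+O(\delta\sigma),\qquad e_\lambda=-\bar S\big(\bar b(e_y+s^n)\big)+\bar A^{-1}w_2+O(\delta\sigma).$$

Inserting this into $\hat g=\alpha e_u-e_\lambda$ proves (5.3). Since $\|r^n\|\le\|C^h\|\lesssim E_k$, it follows that $\sigma\lesssim E_k+\varepsilon\sigma$, and hence $\sigma\simeq E_k$. ∎

For a trial pass put $D=\min\{\sigma,\Delta\}$ and $\Phi(t)=t\min\{t,\Delta\}$. By (5.2), $\hat H$ is uniformly bounded and coercive. If $s^n=tz$, then $\|r^n\|\le(1-t/2)\|C^h\|$. Together with S.5 and S.7 this gives

$$\begin{gathered}\mathrm{pred}_n\gtrsim\Phi(\|C^h\|),\qquad\mathrm{pred}_t\gtrsim\Phi(\|\hat g\|_0),\qquad\mathrm{pred}_n+\mathrm{pred}_t\gtrsim\sigma D,\\ \|s_u\|_0\lesssim\min\{\|\hat g\|_0,\Delta\},\qquad\|s^n\|+\|s_y^t\|\lesssim D\lesssim\delta .\end{gathered}\tag{5.4}$$

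Taylor expansion yields

$$PC(x_k+s)=r^n+r^t+O(D^2).\tag{5.5}$$

LEMMA 5.2. *There is a constant $M$ such that $\Psi(x)=\frac12(\bar Re_u,e_u)_0+M\|C(x)\|^2$ satisfies $\Psi\simeq E^2$ near $\bar x$, and in every trial pass*

$$\Psi(x_k)-\Psi(x_k+s)\gtrsim\sigma D .$$

*Proof.* For fixed $M$ the equivalence follows from (2.2). By (5.2)–(5.4), the first term of $\Psi$ changes by at most

$$-\mathrm{pred}_t+K\|C^h\|\min\{\|\hat g\|_0,\Delta\}+K\varepsilon\sigma D .$$

For $\zeta\in(0,1]$ the product in the middle is at most $\zeta\Phi(\|\hat g\|_0)+\zeta^{-1}\Phi(\|C^h\|)$, as one sees by distinguishing whether $\|C^h\|\le\zeta\|\hat g\|_0$.

The step is discrete, so

$$(I-P)\big(C(x_k+s)-C(x_k)\big)=-(I-P)G\big(\varphi(x_k+s)-\varphi(x_k)\big)=O(\varepsilon D).$$

With (5.5) and $\|C(x_k)\|\lesssim\sigma$, the term $\|C\|^2$ changes by at most $-\mathrm{pred}_n+K(\varepsilon+\nu)\sigma D$. Now choose $\zeta$ small, then $M$ large, then $\varepsilon+\nu$ small, and use (5.4). ∎

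**5.2. Termination of the refinement.** In a state or adjoint pass $\sigma<\eta/\tilde c$. Thus Lemma 5.1 gives

$$E_k+\|e_\lambda\|+\sigma\lesssim\eta/\tilde c .\tag{5.6}$$

Put $\vartheta=\frac14\min\{\sqrt\theta,\sqrt{1-\theta}\}$.

LEMMA 5.3. *Within one iteration, the values $\eta$ of successive state passes decrease at least by a fixed factor. Apart from finitely many exceptional passes in the whole run, every adjoint pass satisfies*

$$\eta\lesssim\mu_{\mathcal T}(\bar\psi;\mathcal M)\le\mu_{\mathcal T}(\bar\psi)\lesssim\eta/\tilde c .\tag{5.7}$$

*In particular, each iteration contains only finitely many state and adjoint passes.*

*Proof.* The pair $(y_k,\varphi(x_k))$ is frozen during iteration $k$. By E.3, $\eta_C^2$ never increases, and each state pass multiplies it by at most $1-(1-2^{-1/d})\theta$.

In an adjoint pass let $r=P(l_y+G(b_ks^n))$ and $g=\psi(x_k,\lambda)-\bar\psi-b_ks^n$. Then

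$$(\lambda,\psi(x_k,\lambda))=(P\bar\lambda,\bar\psi)+\big[(PGg,g)+(0,b_ks^n)\big]+(r,0).\tag{5.8}$$

By A.2 we have $\|r\|\le\varepsilon_0\eta$, hence $\eta_{\mathcal T}(r,0)\le\vartheta\eta$. By (2.1) and (5.6), $\|g\|_0+\|b_ks^n\|_0\lesssim\eta/\tilde c$. With E.1 this proves the last inequality of (5.7).

Corollary 4.3(a) provides a grid $\mathcal S_*$, depending only on $\tilde c$, such that the bracket in (5.8) has estimator at most $\vartheta\eta$ on $\mathcal T\oplus\mathcal S_*$. Call the pass exceptional if $\mathcal M$ contains an element that is bisected in $\mathcal S_*$. This happens at most $|\mathcal S_*|$ times. Otherwise $\mathcal M\subset\mathcal T\oplus\mathcal S_*$, and E.3 gives $\mu_{\mathcal T}(\bar\psi;\mathcal M)\ge(\sqrt\theta-2\vartheta)\eta$.

By (5.7) and E.4, $\eta$ decays geometrically along the nonexceptional adjoint passes of the run, with constants that depend on $\tilde c$. Since $\eta\gtrsim\tilde cE_k>0$ in iteration $k$, the last claim follows. ∎

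**5.3. Acceptance of steps and penalty parameter.**

LEMMA 5.4. *There is $c_a>0$ such that a trial step is accepted if $\rho D^3\le c_a\sigma$. If S.6 raises the penalty parameter, then the new value satisfies $\rho\lesssim\delta^2/(\sigma D)$, and the step is accepted.*

*Proof.* We have $\|\lambda-\lambda_k\|\lesssim\delta$ and $s_y^t=Ss_u+A^{-1}r^t$. Taylor expansion of $l(\cdot,\lambda)$ gives

$$l(x_k,\lambda_k)-l(x_k+s,\lambda)=\mathrm{pred}_0+\mathrm{pred}_t-\big(l_y+G(b_ks^n),s_y^t\big)+O\big((\varepsilon+\nu)D^2\big).$$

The inner product is $O(\kappa_\lambda\sigma D)$ by S.2. With (5.5) and S.7 we obtain

$$\mathrm{ared}\ge(1-\eta_0)\,\mathrm{pred}-K(\varepsilon+\nu)\sigma D-K\rho D^2\big(\|C^h\|+\|r^t\|+D^2\big).$$

By S.6, S.7 and (5.4), each of $\sigma D$, $\rho\|r^t\|^2$ and $\rho\Phi(\|C^h\|)$ is $O(\mathrm{pred})$. Suppose that $\rho D^3\le c_a\sigma$ with $c_a\le1$. Then $\rho D^4\lesssim c_a\mathrm{pred}$, and hence $\rho D^2\|r^t\|\lesssim\sqrt{c_a}\,\mathrm{pred}$. The same bound holds for $\rho D^2\|C^h\|$ if $\|C^h\|\le\Delta$. Otherwise $\rho D^2\|C^h\|\le D\rho\Phi(\|C^h\|)\lesssim\delta\,\mathrm{pred}$. So the step is accepted if $c_a$ and $\varepsilon+\nu$ are small.

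Next, $|\mathrm{pred}_0|\lesssim\delta\|C^h\|$. If the test in S.6 fails, then

$$|\mathrm{pred}_0|>(1-\kappa)\mathrm{pred}_t+\tfrac12\mathrm{pred}_n\gtrsim\sigma D .$$

Together with $\sigma\lesssim\delta$ this gives $\min\{\|C^h\|,\Delta\}\gtrsim\sigma D/\delta$. The new value therefore satisfies

$$\rho\le\frac{4|\mathrm{pred}_0|}{\mathrm{pred}_n}\lesssim\frac{\delta}{\min\{\|C^h\|,\Delta\}}\lesssim\frac{\delta^2}{\sigma D}.$$

In particular $\rho D^3\lesssim\delta^2\sigma$, so the step is accepted. ∎

**5.4. Linear convergence.**

THEOREM 5.5. *Let A.1–A.3 hold. Then every iteration consists of finitely many passes, (5.1) holds for all $k$, and $E_j\lesssim E_k$ for $j\ge k$. There is an index $k_0$ such that for $k\ge k_0$ no step is rejected, $s^n=z$, and*

$$E_j\lesssim q^{\,j-k}E_k\qquad(j\ge k\ge k_0).\tag{5.9}$$

*Here $q<1$ is independent of $\tilde c$, the tolerances and the starting data. If $\rho_{-1}\delta^2$ is sufficiently small, one can take $k_0=0$.*

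*Proof.* Suppose that (5.1) holds in iteration $k$. By Lemma 5.4, a rejected pass has $\rho=\rho_{k-1}$ and $\Delta\gtrsim(E_k/\rho_{k-1})^{1/3}$. So there are finitely many rejections, and by Lemma 5.3 the iteration ends. Its accepted pass has

$$D_k\gtrsim E_k\min\{1,(\rho_{k-1}E_k^2)^{-1/3}\}.\tag{5.10}$$

By Lemma 5.2, $\Psi(x_k)$ decreases. With Lemma 5.1 we get $E_{k+1}+\|\lambda_{k+1}-\bar\lambda\|\lesssim E_0$. This fixes $K_0$ and proves (5.1) by induction. It also gives $E_j\lesssim E_k$ for $j\ge k$.

If the penalty parameter is raised in iteration $k$, then Lemma 5.4 and (5.10) give

$$\rho_kE_k^2\lesssim\delta^2\max\{1,(\rho_kE_k^2)^{1/3}\},$$

and thus $\rho_kE_k^2\lesssim\delta^2$. Consequently

$$\rho_{k-1}E_k^2\le\max\{\rho_{-1}E_k^2,\ K\delta^2\}\qquad\text{for all }k.$$

By (5.10), $D_k/E_k$ is bounded below along the run, and Lemma 5.2 shows that $E_k\to0$. Hence $\rho_{k-1}E_k^2$ is eventually so small that Lemma 5.4 excludes rejections. This holds from the start if $\rho_{-1}\delta^2$ is small. From then on $\Delta\ge\Delta_{\min}$, so $s^n=z$ and $D_k=\sigma_k$. Lemma 5.2 now yields $\Psi(x_{k+1})\le q^2\Psi(x_k)$. ∎

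**5.5. Optimal rates.** We can now prove the first main result.

THEOREM 5.6. *Let A.1–A.3 hold, let $\gamma\ge1/\beta$, and let $\bar\varphi,\bar\psi\in\mathbb A_\gamma$. There is $c_*>0$, independent of $\tilde c$, the tolerances and the starting data, such that $\nu\le c_*\tilde c^{\,\beta\gamma}$ implies*

$$\sup_k\ (\#\mathcal T_k)^\gamma\,\big(\|y_k-\bar y\|+\|u_k-\bar u\|_0+\|\lambda_{k+1}-\bar\lambda\|\big)<\infty .$$

*Proof.* We write $\tilde K$ for constants that may depend on $\gamma$, $\tilde c$ and the run, but not on $k$ or the pass. Put $N_k=\#\mathcal T_k$ and $P_k=P_{\mathcal T_k}$. Choose $k_1>k_0$ such that, for $k\ge k_1$, we have $E_{k-1}\le\nu$ and no pass is exceptional. By E.1 and (5.7), the values $\eta$ of the state and adjoint passes are bounded. We may therefore absorb additive constants into $\tilde K\eta^{-1/\gamma}$.

*Adjoint passes.* By (5.6), $\|\bar\lambda-P\bar\lambda\|\le\|e_\lambda\|\lesssim\eta/\tilde c$. We apply Corollary 4.3(b) with $\tau=\vartheta\eta$ to the first pair in (5.8), and overlay the resulting grid with $\mathcal S_*$ and $\mathcal T$. There the estimator is at most $3\vartheta\eta$. Lemma 4.1 gives

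$$\#\mathcal M\le\tilde K\eta^{-1/\gamma}.\tag{5.11}$$

*State passes.* Put $g_k=\varphi(x_k)-\bar\varphi$ and $v_k=P_{k-1}C(x_k)$. Since $y_k\in V_{\mathcal T_{k-1}}$,

$$(y_k,\varphi(x_k))=(P_{k-1}\bar y,\bar\varphi)+(P_{k-1}Gg_k,g_k)+(v_k,0).$$

Here $\|\bar y-P_{k-1}\bar y\|+\|g_k\|_0\lesssim E_k\lesssim\eta/\tilde c$. We apply Corollary 4.3(b), Corollary 4.3(a) and Lemma 4.4 to the three pairs, each on the grid $\mathcal T_{k-1}$ and with tolerance $\vartheta\eta$. By E.3 the bounds persist on the overlay of the three auxiliary grids with the current grid. Lemma 4.1 gives

$$\#\mathcal M\le\tilde K\eta^{-1/\gamma}+KN_{k-1}\big(\|v_k\|/\eta\big)^\beta,\tag{5.12}$$

where $K$ does not depend on $\tilde c$.

Clearly $\|v_k\|\lesssim E_k$. The previous quasi-normal step was not scaled, so (5.5) also gives $\|v_k\|\lesssim\nu E_{k-1}+E_{k-1}^2\lesssim\nu E_{k-1}$. As $1/\gamma\le\beta$, we can combine these two bounds:

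$$\|v_k\|^\beta\lesssim E_k^{\beta-1/\gamma}(\nu E_{k-1})^{1/\gamma}.$$

The values $\eta$ of the state passes of iteration $k$ decrease geometrically, and they are $\gtrsim\tilde cE_k$. With $B_j=N_jE_j^{1/\gamma}$, the last terms of (5.12) in this iteration therefore add up to at most

$$K\,\nu^{1/\gamma}\,\tilde c^{\,-\beta}\,B_{k-1}\,E_k^{-1/\gamma}.$$

*Summation.* By (5.9), $\sum_{j=k_1}^kE_j^{-1/\gamma}\le K_\gamma E_k^{-1/\gamma}$. The geometric decay from Lemma 5.3 and (5.6) then give

$$\sum\eta^{-1/\gamma}\le\tilde KE_k^{-1/\gamma},\tag{5.13}$$

where the sum runs over all state and adjoint passes of the iterations $k_1,\dots,k$. The closure estimate (2.4) now yields, for $k\ge k_1$,

$$B_k\le\tilde K+K_\gamma'\,\nu^{1/\gamma}\,\tilde c^{\,-\beta}\max_{0\le j<k}B_j .$$

The constant $K'_\gamma$ is independent of $\tilde c$, the tolerances and the starting data. For $c_*=(2K_\gamma')^{-\gamma}$ the factor in front of the maximum is at most $\frac12$, so $(B_k)$ is bounded. Finally, $\|\lambda_{k+1}-\bar\lambda\|\lesssim E_k$ by Lemma 5.1. ∎

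COROLLARY 5.7. *Under the assumptions of Theorem 5.6, including (1.2), the sum of $\#\mathcal T$ over all passes of the iterations $0,\dots,k$ is at most $\tilde KE_k^{-1/\gamma}$.*

*Proof.* Let $k\ge k_1$ and $\bar\mu_{\mathcal T}=\mu_{\mathcal T}(\bar\varphi)+\mu_{\mathcal T}(\bar\psi)$. By E.1, (2.1) and Lemma 5.1, every pass satisfies $\bar\mu_{\mathcal T}\lesssim\eta+\sigma$ and $\eta_C\lesssim\bar\mu_{\mathcal T}+E_k$. In view of (5.6) and (5.7), the value $\eta$ of a state or adjoint pass is comparable to $E_k+\bar\mu_{\mathcal T}$, with constants $\tilde K$. By E.4 and Theorem 5.5, it is thus at most $\tilde K$ times any earlier such value, and at most $\tilde KE_{k-1}$.

Theorem 5.6 gives $N_{k-1}\le\tilde K\eta^{-1/\gamma}$, and $\|v_k\|\le\tilde K\eta$. Hence (5.11) holds for state passes too.

Now fix a state or adjoint pass. By (5.13), the earlier iterations marked at most $\tilde K\eta^{-1/\gamma}$ elements. The earlier passes of the same iteration contribute two geometric sums with the same bound. By (2.4), the current grid has at most $\tilde K\eta^{-1/\gamma}$ elements, and (5.13) bounds the sum of these numbers. The only remaining pass of iteration $k$ is the accepted one, on the grid $\mathcal T_k$. These passes are summed by (5.9). ∎

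REMARK 5.8. Suppose that iteration $k$ uses a tolerance $\nu_k\le\varepsilon_0$ with $\nu_k\to0$, however slowly. Then Theorem 5.6 applies to a tail of the run. Under A.1–A.3, every available rate $\gamma\ge1/\beta$ is then attained, and neither $\gamma$ nor $c_*$ has to be known.

## 6. Sharpness of the accuracy condition

In this section we assume that every element of $\mathcal T_\circ$ has a vertex in $\Omega$. This property is inherited under bisection. We first construct a function for which Lemma 4.4 cannot be improved.

LEMMA 6.1. *For every grid $\mathcal T$ there are $e\in V_{\mathcal T}$ and a seminorm $\Lambda$ on $V_{\mathcal T}$ such that $\|e\|=1$, $\|e\|_0\lesssim h_{\mathcal T}$, $\Lambda(e)\gtrsim1$, and*

$$\Lambda(v)\lesssim(\#\mathcal T'/\#\mathcal T)^{1/\beta}\,\eta_{\mathcal T'}(v,g)\qquad\forall v\in V_{\mathcal T},\ g\in L^2(\Omega),\ \mathcal T'\ge\mathcal T.\tag{6.1}$$

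*In particular $\Lambda(v)\lesssim\|v\|$.*

*Proof.* Let $Z$ be a maximal set of interior vertices no two of which belong to a common element. By shape regularity, $n:=\#Z\simeq\#\mathcal T$. For $a\in Z$ let $\chi_a$ be the piecewise linear hat function with $\|\chi_a\|=1$, and let $h_a$ be the diameter of its support. Then $\chi_a(a)\simeq h_a^{1-d/2}$. Integration by parts gives

$$1=\frac{\chi_a(a)}d\sum_{F\ni a}\int_F[\partial_n\chi_a],$$

where the sum runs over the faces at $a$. So there is a face $F_a\ni a$ for which $\ell_a(v)=h_a^{1-d/2}\int_{F_a}[\partial_nv]$ satisfies $|\ell_a(\chi_a)|\gtrsim1$. The functional $\ell_a$ vanishes on the other selected hat functions. Put

$$e=n^{-1/2}\sum_{a\in Z}\chi_a,\qquad\Lambda(v)=n^{-1/2}\sum_{a\in Z}|\ell_a(v)| .$$

The supports of the $\chi_a$ do not overlap, which gives the assertions on $e$.

Suppose that $F_a$ is divided into $n_a$ faces $F$ of $\mathcal T'$, with diameters $h_F$. Let $J_a^2=\sum_Fh_F\|[\partial_nv]\|^2_{L^2(F)}$. The inequalities of Cauchy–Schwarz and Hölder give

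$$|\ell_a(v)|^2\lesssim h_a^{2-d}J_a^2\sum_Fh_F^{d-2}\lesssim n_a^{2/\beta}J_a^2,$$

because $\sum_Fh_F^{d-1}\simeq h_a^{d-1}$. Moreover $\sum_aJ_a^2\lesssim\eta_{\mathcal T'}(v,g)^2$ and $\sum_an_a\lesssim\#\mathcal T'$. Since $2/\beta\le1$, concavity yields

$$\Lambda(v)^2\lesssim\Big(\frac1n\sum_an_a^{2/\beta}\Big)\sum_aJ_a^2\lesssim\Big(\frac{\#\mathcal T'}n\Big)^{2/\beta}\eta_{\mathcal T'}(v,g)^2 .\qquad∎$$

THEOREM 6.2. *Let A.1 hold, let $0<\nu\le\varepsilon_0$ and $\tilde c\in(0,1]$. There is a run of Algorithm 3.1 that satisfies A.2 and A.3, in which S.2, S.5 and S.7 are carried out exactly, and for which*

$$E_{k+1}\gtrsim\nu E_k,\qquad\#\mathcal T_{k+1}\gtrsim\Big(\frac{\nu E_k}{\tilde c\,E_{k+1}}\Big)^{\beta}\,\#\mathcal T_k\qquad(k\ge0).\tag{6.2}$$

*Suppose that $0<\gamma\le1/\beta$, or that $y_d=0$, $\bar x=0$ and $\gamma>0$ is arbitrary. Then there is $K_*$, independent of $\nu$ and $\tilde c$, such that $\nu\ge K_*\tilde c^{\,\beta\gamma}$ implies $(\#\mathcal T_k)^\gamma E_k\to\infty$.*

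For $y_d=0$ the minimizer $\bar x=0$ satisfies A.1, and $\bar\varphi=\bar\psi=0$ lies in every class $\mathbb A_\gamma$. Thus the exponent in Theorem 5.6 cannot be lowered for any $\gamma\ge1/\beta$.

*Proof.* *Construction.* Take $\kappa_\lambda=\kappa_H=0$ and $r^t=0$, and let $s_u$ be the exact maximizer of $\mathrm{pred}_t$. Choose a fine starting grid and starting values with $E_0>0$ and $\|u_0-\bar u\|_0\le E_0^2$. We can do this so that $\varepsilon+h_{\mathcal T_{-1}}$ is an arbitrarily small multiple of $\nu$ and $\rho_{-1}\delta^2$ is arbitrarily small. By Theorem 5.5 and (5.4), no step is rejected and the trust-region constraints are inactive.

In S.1 we use the function $e$ of Lemma 6.1 for the current grid and take

$$z=-A^{-1}C^h\pm te,\qquad t=\nu\|C^h\|/\|Ae\|\simeq\nu\|C^h\| .$$

Both signs are admissible, with $\|r^n\|=\nu\|C^h\|$. The unconstrained step depends affinely on $z$, and $z$ enters the tangential step only through $G(b_kz)$. So the two resulting states have the form $y^\pm=y^0\pm t(e+e')$, where

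$$\|e'\|\lesssim\|G(b_ke)\|\lesssim h_{\mathcal T}+\delta .$$

We choose the sign for which $\Lambda(y^\pm)$ is larger. In the accepted pass this gives

$$\Lambda(y_{k+1})\ge t\Lambda(e+e')\gtrsim\nu\|C_k^h\| .\tag{6.3}$$

*The constraint residual dominates.* We show that $\|C_k^h\|\simeq E_k$ for all $k$. By (5.3),

$$\sigma_k\lesssim\|C_k^h\|+\|u_k-\bar u\|_0 .\tag{6.4}$$

Consider $w=\bar Rs_u+\hat g$. By (5.2) and the optimality of $s_u$, its $L^2$-projection onto $V_{\mathcal T_k}$ has norm $O(\varepsilon\sigma_k)$. Moreover $w=\alpha s_u+\hat g+Gg$ with $\|g\|_0\lesssim\sigma_k$, so its $L^2$-distance from $V_{\mathcal T_k}$ is also $O(\varepsilon\sigma_k)$. Now (5.3) and (5.5) give

$$\|u_{k+1}-\bar u\|_0\lesssim\nu\|C_k^h\|+\varepsilon\sigma_k,\qquad\|P_kC(x_{k+1})\|=\nu\|C_k^h\|+O(\varepsilon\sigma_k).\tag{6.5}$$

Since $\|C^h_{k+1}\|\ge\|P_kC(x_{k+1})\|$, there is a constant $K_1\ge1$ with

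$$\sigma_{k+1}\le K_1\big(\|C_{k+1}^h\|+\varepsilon\sigma_k\big),\qquad\|C_{k+1}^h\|\ge\nu\|C_k^h\|-K_1\varepsilon\sigma_k .$$

By (6.4) and the choice of $u_0$, we may also assume $\sigma_0\le2K_1\|C_0^h\|$. Let $4K_1^2\varepsilon\le\nu$. If $\sigma_k\le2K_1\|C_k^h\|$, then

$$\|C_{k+1}^h\|\ge\tfrac\nu2\|C_k^h\|\ge\varepsilon\sigma_k,$$

and hence $\sigma_{k+1}\le2K_1\|C_{k+1}^h\|$. By induction, $\|C_k^h\|\simeq\sigma_k\simeq E_k>0$ and $E_{k+1}\gtrsim\nu E_k$.

*Growth of the grids.* The test in S.3 is passed on $\mathcal T_{k+1}$, so there $\eta_C\le\tilde c\,\sigma_{k+1}\lesssim\tilde cE_{k+1}$. Together with (6.1) and (6.3) this proves (6.2). For $B_k=\#\mathcal T_k\,E_k^{1/\gamma}$ we obtain

$$\frac{B_{k+1}}{B_k}\gtrsim\Big(\frac\nu{\tilde c}\Big)^\beta\Big(\frac{E_{k+1}}{E_k}\Big)^{1/\gamma-\beta}.$$

If $\gamma\le1/\beta$, we insert $E_{k+1}\gtrsim\nu E_k$. If $\gamma>1/\beta$ and $\bar x=0$, we test the constraint with $y_{k+1}$:

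$$\|y_{k+1}\|^2\le\big(P_kC(x_{k+1}),y_{k+1}\big)+(u_{k+1},y_{k+1})_0 .$$

By (6.5) this gives $E_{k+1}\lesssim\nu E_k$, which we insert instead. In both cases $B_{k+1}\ge c_\gamma\nu^{1/\gamma}\tilde c^{\,-\beta}B_k$. The assertion follows with $K_*=(2/c_\gamma)^\gamma$. ∎

REMARK 6.3. For $d=2$ the rate $\gamma=\frac12=1/\beta$ is available for every $y_d$. Under A.1–A.3, the two theorems therefore locate the threshold for this rate at $\nu\simeq\tilde c$ for each individual problem. For $\gamma>1/\beta$ we have proved sharpness within the class $\mathbb A_\gamma$, but not for each of its members. The lower bound concerns the worst solver that the stopping test admits, and a particular solver may behave better.
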